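# Efficient Randomness Alignment Is Complete on Average Exactly When One-Way Functions Do Not Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

Tools such as LightDP verify differential privacy by aligning randomness: executable code maps the noise of one run to noise that gives the same output on an adjacent input. When an algorithm has no such proof, one may hope to rewrite it into one that does.

In this paper, we show that cryptography decides whether this is possible. Call an alignment *efficient* if it and its inverse have polynomial-size circuits and its privacy cost is at most logarithmic. We prove that the following holds if and only if infinitely-often one-way functions do not exist: every efficient $(\epsilon,\delta)$-private algorithm, given extra unused noise, has an efficient alignment of cost $\epsilon$ that fails with probability at most $\delta+1/\mathrm{poly}$, on average over any given samplable distribution of adjacent inputs. The equivalence persists if the algorithm may be replaced by any efficient one with nearly the same output distribution.

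Under stronger assumptions, alignment loses essentially all utility, even for pure privacy. Under decisional Diffie–Hellman, a short locally private algorithm counts encrypted records accurately. Yet the output of any efficient algorithm with an efficient alignment of negligible failure is statistically almost independent of whether the records all say yes or all say no. Under discrete-logarithm and knowledge-of-exponent assumptions, a second task rules out alignments whose inverse need not be efficient.

**Keywords** Differential privacy; randomness alignment; completeness; one-way functions

## 1. Introduction

Differential privacy [11] is a property of output distributions, and arguments about distributions are easy to get wrong. Zhang and Kifer's LightDP [31] replaces such arguments with code. The programmer, or an inference engine, supplies expressions that shift each noise sample so that two adjacent runs return the same result. What remains is to check a program without probabilities. Later verifiers [29, 30] and several hand proofs [10] build on this idea.

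The motivation for LightDP was to keep proofs light without giving up sophisticated algorithms. How much does the method give up? A program that fails to type-check does not answer this question, because another program may do the same job. The real question is whether some *task* has an efficient private solution but no efficient solution with an executable alignment.

In this paper, we answer that question. We grant the method every true side condition for free, including sensitivity bounds, invariants and injectivity. We ask only that the alignment can be run in polynomial time, forwards and backwards. The situation then resembles natural proofs in circuit complexity [27]: an executable privacy proof is also an efficient statistical test, so it cannot account for information that is computationally hidden.

This paper makes the following contributions.

1. We define efficient alignments and two relaxations, efficient couplings and efficient reweightings. Reweightings also cover proofs that compute the privacy loss of a transcript (Section 3).

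2. We prove that efficient alignment is complete, on average and up to an inverse-polynomial increase in $\delta$, exactly when infinitely-often one-way functions do not exist. Allowing distribution-preserving rewriting does not change this (Theorem 1).

3. From a one-way permutation, we construct a purely private additive-noise mechanism whose task no efficiently aligned algorithm solves noticeably better than guessing (Theorem 2).

4. We prove, unconditionally, that efficiently aligned algorithms map samplable, *computationally* indistinguishable populations to *statistically* close outputs (Theorem 3). Under decisional Diffie–Hellman, purely private algorithms lack this property. The result is a counting task on which no polynomial amount of data or time helps alignment (Theorem 4).

5. Under discrete-logarithm and knowledge-of-exponent assumptions, we give a task with an efficient purely private solution and no efficient solution that has an efficient coupling (Theorem 5).

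Items 3–5 are stated here for proofs with negligible failure probability. The theorems give the dependence on it.

## 2. Preliminaries and Illustrating Example

### 2.1 Distributions and Efficiency

All objects are families indexed by a security parameter $\lambda$. *Efficient* means computable by circuits of size $\mathrm{poly}(\lambda)$. We write $\mathrm{negl}$ for a quantity $\lambda^{-\omega(1)}$, $\mathrm{SD}$ for statistical distance, and $a_+$ for $\max(a,0)$.

A *noise law* $\nu$ is a distribution on strings of polynomial length whose cumulative distribution function, in lexicographic order, is rational and efficiently computable. Examples are fair coins, uniform integers, and products of discrete Laplace laws after truncation and rounding. Inverse transform sampling draws from $\nu$ with exponentially small error. It also lets us resample the coins behind a given sample. Our reductions absorb these errors into $\mathrm{negl}$.

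We say that *one-way functions do not exist* if every efficient function can be efficiently inverted, on a random input, with inverse-polynomial probability for all large $\lambda$. Their existence thus means infinitely-often security. We use three standard results.

- **(F1)** [19] If one-way functions do not exist, then for every efficient $f$ and polynomial $t$ there is an efficient randomized $I$ with $\mathrm{SD}\big((s,f(s)),(I(f(s)),f(s))\big)\le 1/t$ for uniform $s$ and all large $\lambda$.
- **(F2)** [18] If they exist, there is an efficient $G:\{0,1\}^\kappa\to\{0,1\}^m$, with $m\ge\kappa+2$ a power of two, that no efficient test distinguishes from uniform with inverse-polynomial advantage for all large $\lambda$.
- **(F3)** [26, 28] If they exist, there is an efficient keyed function $H_k$ that shortens its input by $\lambda$ bits and resists second preimages. That is, no efficient algorithm, given uniform $(k,s)$, finds $s'\ne s$ with $H_k(s')=H_k(s)$ with probability at least $1/2$ for all large $\lambda$.

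The assumptions in Section 5 have their usual meaning: every efficient attack has negligible advantage.

### 2.2 Differential Privacy

An input $D$ consists of a public part, possibly empty, and $n=\mathrm{poly}(\lambda)$ records. Two inputs are *adjacent* if they have the same public part and differ in at most one record. An *efficient mechanism* is an efficient function $M(D;\eta)$ together with a noise law $\nu$ for $\eta$. We write $P_D$ for its output distribution.

**Definition 1 (Differential privacy).** $M$ is $(\epsilon,\delta)$-private if $P_D(E)\le e^\epsilon P_{D'}(E)+\delta$ for all adjacent $D,D'$ and all events $E$. It is $\epsilon$-private, or *purely* private, if $\delta=0$.

All privacy guarantees below hold for every input and against unbounded observers.

### 2.3 The Pseudorandom Noise Mechanism

Let $\pi$ be a one-way permutation. The function $G(s_1,s_2)=(\pi(s_1),s_2,\langle s_1,s_2\rangle)$ is an injective pseudorandom generator that stretches its seed by one bit [16]. Its image $S$ is exactly half of $\{0,1\}^m$, where $m$ is the output length.

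Consider this task: given a record $c\in\{0,1\}^m$, output $o$ with $o\oplus c\in S$. Guessing succeeds with probability $1/2$. The following mechanism does better, where $e^\epsilon=(1+\beta)/(1-\beta)$ and $\beta\in(0,1)$ is rational.

```
function PseudoNoise(c)
  with probability β:  return c ⊕ G(uniform seed)
  otherwise:           return a uniform m-bit string
```

Every output has probability $(1\pm\beta)2^{-m}$, so the mechanism is $\epsilon$-private. It succeeds with probability $(1+\beta)/2$.

### 2.4 Our Approach

Suppose some mechanism for this task has an alignment that can be run backwards. Run the mechanism on a dummy record $c^*$ with noise $\eta$, and let $o$ be the output. For any candidate record $c$, the inverse alignment tells us how much probability the run on $c$ sends to $\eta$.

This number is an efficiently computable score of $c$. If the mechanism is accurate, the score must favor the set $o\oplus S$. No efficient score can do so, because $S$ is pseudorandom. The argument does not depend on the mechanism's code, so it applies to every rewriting. Section 5.1 gives the details.

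Conversely, without one-way functions we can estimate the conditional probabilities of any efficient sampler. Arithmetic coding then lays its runs out on a line, grouped by output, and an alignment becomes a shift along that line.

## 3. Efficient Privacy Proofs

### 3.1 Alignments, Couplings and Reweightings

Each object below is given for every ordered adjacent pair $(D,D')$. It has a *ratio* $\rho\ge1$, whose logarithm is its *cost*, and a *failure probability* that may depend on the pair.

**Definition 2 (Alignment).** An alignment is a partial injection $F$ on the support of $\nu$ such that, wherever $F$ is defined,
$$M(D';F(\eta))=M(D;\eta)\qquad\text{and}\qquad \nu(\eta)\le\rho\,\nu(F(\eta)).$$
Its failure probability is $\Pr_{\eta\sim\nu}[F(\eta)\text{ is undefined}]$.

**Definition 3 (Coupling).** A coupling is a randomized partial map $F$ such that $M(D';F(\eta))=M(D;\eta)$ whenever $F(\eta)$ is defined, and $\Pr_{\eta\sim\nu}[F(\eta)=\eta']\le\rho\,\nu(\eta')$ for all $\eta'$. Its failure probability is the probability that $F(\eta)$ is undefined.

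**Definition 4 (Reweighting).** A reweighting is a function $w$ from noise to rationals in $[0,\rho]$ such that, for every output $o$,
$$L(o):=\mathbb E_{\eta\sim\nu}\big[w(\eta)\,\mathbf 1\{M(D';\eta)=o\}\big]\le P_D(o).$$
Its failure probability is $1-\mathbb E[w]$.

Each object is *efficient* if $\rho\le\mathrm{poly}(\lambda)$ and it is efficiently computable from $(D,D',\eta)$. For an alignment, we also require $F^{-1}$ to be efficiently computable. Computing a partial map includes reporting that it is undefined. "Failure $\delta$" means failure probability at most $\delta$ at every pair, unless we say "average".

The differences $P_D(o)-L(o)$ are nonnegative and sum to the failure probability. Hence a reweighting with failure $\delta$ satisfies, for every event $E$,
$$L(E)\le P_D(E)\le L(E)+\delta. \tag{1}$$

**Lemma 1 (Soundness).** An efficient alignment yields an efficient coupling and an efficient reweighting with the same ratio and failure probabilities. A coupling or reweighting of cost $\epsilon$ and failure $\delta$ implies $(\epsilon,\delta)$-privacy.

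*Proof.* An alignment is a coupling by injectivity. For the reweighting, put $w(\eta')=\nu(F^{-1}(\eta'))/\nu(\eta')$ on the image of $F$, and $w=0$ elsewhere. Then $L(o)$ is the probability that $F(\eta)$ is defined and $M(D;\eta)=o$.

A coupling gives $P_D(E)\le\delta+\Pr[M(D';F(\eta))\in E]\le\delta+\rho P_{D'}(E)$. For a reweighting, combine (1) with $L(E)\le\rho P_{D'}(E)$. ∎

### 3.2 What the Definitions Cover

**LightDP.** Consider a fixed, well-typed program in the core Laplace language of [31], with verified cost $\epsilon$. Suppose that it and its distance annotations run in polynomial time on discretized noise. Its query answers may come from any efficient code that satisfies the precondition, and its output may be efficiently post-processed.

The typing derivation shifts each sample by a distance expression evaluated in the first run. Both runs follow the same control flow, and well-formedness makes each shift injective in the current sample. This is the map $F$.

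To invert $F$, recover the samples in order. Once the earlier samples are known, the next one satisfies a piecewise rational equation in one variable, of bounded size. Root isolation solves this equation, and injectivity leaves at most one solution on the grid. So the derivation is an efficient alignment, up to the negligible effects of truncating and rounding the noise.

**Computable privacy loss.** Suppose $M$ post-processes an $(\epsilon,\delta)$-private transcript $a$ whose probabilities $A_D(a)$ are efficiently computable, with $\epsilon=O(\log\lambda)$. Evaluate $w=\min\{e^\epsilon,A_D(a)/A_{D'}(a)\}$ on the transcript of the run on $D'$. Up to rounding, this is an efficient reweighting with failure $\sum_a(A_D(a)-e^\epsilon A_{D'}(a))_+\le\delta$.

The definitions do not cover proofs whose maps use inefficient functions, such as discrete logarithms. Our lower bounds say nothing against such proofs.

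## 4. Completeness

The characterization rests on two unconditional lemmas, proved in the appendix. The first builds an alignment from a computable model of the runs of a mechanism.

**Lemma 2 (Construction).** Let $M$ be an efficient $(\epsilon,\delta)$-private mechanism whose noise $r$ consists of fair coins, and let $\rho=e^\epsilon$ be a rational constant. Let $\mu_D$ be the law of the string $(M(D;r),r)$.

Let $q_D$ be a distribution on strings of the same length. Assume that its probabilities are multiples of $2^{-B}$ for a polynomial $B$, and that its cumulative distribution function is efficiently computable given $D$. Put $\tau_D=\mathrm{SD}(\mu_D,q_D)$.

Then for every polynomial $K$, the mechanism $M$, given extra noise that it ignores, has an efficient alignment of cost $\epsilon$ whose failure probability at $(D,D')$ is at most
$$\delta+1/K+2\tau_D+2\rho\,\tau_{D'}.$$

The second lemma turns a reweighting of any rewritten mechanism into an attack.

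**Lemma 3 (Obstruction).** Let $G:\{0,1\}^\kappa\to\{0,1\}^m$ be efficient, with $m\ge\kappa+2$ a power of two. There are a number $\delta=\delta(\lambda)$ and an efficient $(\ln5,\delta)$-private mechanism $M$, on one $m$-bit record and with fair coins, that have the following property.

Suppose an efficient mechanism $M'$ has an efficient reweighting and, on average over a uniform record $c$,

- the distance $\mathrm{SD}(M'(c),M(c))$ is at most $1/(48m)$, and
- the failure probability at $(c,0^m)$ is at most $\delta+1/(48m)$.

Then an efficient test distinguishes $G$ from uniform with advantage at least $1/(4m)$.

In the next theorem, $M$ ranges over efficient mechanisms with fair coins, $e^\epsilon$ over rational constants, and $\delta$ over functions of $\lambda$. All bounds are for large $\lambda$.

**Theorem 1 (Completeness).** The following are equivalent.

- **(a)** One-way functions do not exist.
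- **(b)** For every $(\epsilon,\delta)$-private $M$, every efficiently samplable distribution of adjacent pairs $(D,D')$, and every polynomial $t$, the mechanism $M$ with extra ignored noise has an efficient alignment of cost $\epsilon$ and average failure at most $\delta+1/t$.
- **(c)** Every $(0,\mathrm{negl})$-private $M$ on a single one-bit record has an efficient coupling with failure $1/2$.
- **(d)** For every $M$, distribution and $t$ as in (b), some efficient $M'$ with $\mathbb E\,\mathrm{SD}(M'(D),M(D))\le1/t$ has an efficient reweighting with average failure at most $\delta+1/t$.

*Proof.* **(a) ⇒ (b).** Sample a pair and let $D$ be one of its two members, chosen at random. Draw $s\sim\mu_D$. By padding outputs, we may assume that the length $h$ of $s$ is a power of two.

Apply (F1) to the function that maps the coins of this experiment and an index $j\in[h]$ to $(j,D,s_{<j})$. By inverting and reading off bit $j$, we obtain an efficient sampler for the next bit. Its probability of returning 1 differs from $\mu_D(s_j=1\mid s_{<j})$ by at most $\gamma$ on average, for any inverse polynomial $\gamma$ that we choose.

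Run this sampler $2^b$ times and take the empirical frequency, where $2^b$ is polynomial. The average error is at most $\gamma+2^{-b/2}$. Fix the coins of these runs so that this bound still holds.

The frequencies are now deterministic multiples of $2^{-b}$. Use them as the conditional probabilities of a distribution $q_D$. Its cumulative distribution function is a sum of at most $h+1$ products of conditional probabilities, so it is efficiently computable. Coupling $\mu_D$ and $q_D$ bit by bit gives $\mathbb E\,\tau_D\le h(\gamma+2^{-b/2})$.

Choose $\gamma$ and $b$ to make this at most $1/(8\rho t)$. For the sampled pair we then have $\mathbb E[\tau_D+\tau_{D'}]\le1/(4\rho t)$. Lemma 2 with $K=2t$ gives (b).

**(b) ⇒ (c).** Apply (b) with $t=8$ and the uniform distribution on the pairs $(0,1)$ and $(1,0)$. The coupling samples the extra noise, applies the alignment, and discards the extra noise.

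**(b) ⇒ (d).** Take $M'=M$ and use Lemma 1.

**(c) ⇒ (a).** Suppose one-way functions exist, and take $H_k$ from (F3). Use the standard hash-based commitment [17]
$$M(c;k,s,u)=\big(k,\;H_k(s),\;u,\;\langle u,s\rangle\oplus c\big).$$
Given $(k,H_k(s))$, the string $s$ has average min-entropy at least $\lambda$. By the leftover hash lemma [18], $M$ is $(0,2^{1-\lambda/2})$-private.

Whenever a coupling from $c=0$ to $c=1$ is defined, it returns $(k,s',u)$ with $H_k(s')=H_k(s)$ and $\langle u,s'\rangle\ne\langle u,s\rangle$. So $s'$ is a second preimage, and (c) contradicts (F3).

**(d) ⇒ (a).** Suppose one-way functions exist, and apply Lemma 3 to the generator of (F2). Statement (d), for the pairs $(c,0^m)$ and $t=48m$, yields a test that contradicts (F2). ∎

The two converses have different strengths. The one through (c) has negligible $\delta$, but concerns a fixed program. The one through (d) survives rewriting, but its $\delta$ need not be small and its gap is only inverse polynomial. The next section uses stronger assumptions to obtain pure privacy, a large gap, and robustness to rewriting together.

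## 5. Case Studies

### 5.1 Pseudorandom Noise

**Theorem 2.** Assume a one-way permutation exists, and consider the task of Section 2.3 on a uniform record. PseudoNoise is $\epsilon$-private and succeeds with probability $e^\epsilon/(1+e^\epsilon)$. Every efficient mechanism with an efficient reweighting of failure $\delta$ succeeds with probability at most $1/2+\delta+\mathrm{negl}$.

*Proof.* The first claim was shown in Section 2.3. For the second, fix a record $c^*$. Let $w_c$ be the reweighting for $(c,c^*)$, and put $o_\eta=M(c^*;\eta)$. The generator $G$ is injective and its image has density $1/2$. So by (1), the success probability is at most
$$\delta+\mathbb E_{\eta,c}\big[w_c(\eta)\mathbf 1\{o_\eta\oplus c\in S\}\big]=\delta+\tfrac12\,\mathbb E_{\eta,s}\big[w_{o_\eta\oplus G(s)}(\eta)\big].$$

Consider the test that, given a string $z$, samples $\eta$ and accepts with probability $w_{o_\eta\oplus z}(\eta)/\rho$. It is efficient, and $\rho$ is polynomial. Hence replacing $G(s)$ by a uniform string changes the last expectation negligibly. After the replacement, that expectation is $\mathbb E_{\eta,c}[w_c(\eta)]\le1$. ∎

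### 5.2 Counting Encrypted Records

In Theorem 2, the mechanism sees a single record. We now let it draw any polynomial number of independent records from a population. We first prove a general limit on what it can convey.

**Theorem 3 (Transfer).** Let $z$ be a random public input. Let $Q_0^z$ and $Q_1^z$ be record distributions that are efficiently samplable given $z$. Suppose $(z,Q_0^z)$ and $(z,Q_1^z)$ are computationally indistinguishable. If an efficient mechanism $M$ on $n$ records has an efficient reweighting with failure $\delta$, then
$$\mathbb E_z\ \mathrm{SD}\Big(M\big(z,(Q_0^z)^n\big),\ M\big(z,(Q_1^z)^n\big)\Big)\le n\delta+\mathrm{negl}.$$

*Proof.* Change the records from $Q_0^z$ to $Q_1^z$ one at a time. At step $i$, call $z$ and the other $n-1$ records the *context*. Fix a dummy record $c^*$. Let $w_c$ be the reweighting for the pair of inputs that complete the context with $c$ and with $c^*$. Define
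$$d=\mathbb E_{c\sim Q_0^z}[w_c(\eta)]-\mathbb E_{c\sim Q_1^z}[w_c(\eta)],$$
a function of $i$, the context and $\eta$.

Fix the context and an event $E$. Apply the upper bound of (1) for $c\sim Q_0^z$ and the lower bound for $c\sim Q_1^z$. Both bounds refer to the same run on $c^*$. So the two probabilities of $E$ differ by at most $\delta+\mathbb E_\eta|d|$. Summing over the steps, the distance in the theorem is at most $n\delta+n\,\mathbb E|d|$, where $i$ is uniform.

It remains to bound $\mathbb E|d|$. Given a challenge $(z,c)$, a test samples $i$, the rest of the context, $\eta$, and records $a\sim Q_0^z$ and $b\sim Q_1^z$. It accepts with probability
$$\frac12+\frac{(w_a(\eta)-w_b(\eta))\,w_c(\eta)}{2\rho^2}.$$
Its advantage is $\mathbb E[d^2]/(2\rho^2)$, which must be negligible. Hence $\mathbb E|d|\le(\mathbb E[d^2])^{1/2}$ is negligible. ∎

Private algorithms in general do not obey Theorem 3. Let $\mathbb G$ be a group of prime order $q$ with generator $g$, efficient operations, and unique, efficiently recognizable encodings. The decisional Diffie–Hellman (DDH) assumption says that $(g^x,g^r,g^{xr})$ is indistinguishable from a uniform triple.

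An analyst holds a uniform key $x$ and publishes $h=g^x$. A record is an ElGamal ciphertext $(a,b)\in\mathbb G^2$, with plaintext $b/a^x$. It says *yes* if the plaintext is $1$, and *no* otherwise. The mechanism does not have the key. It must let the analyst estimate the fraction of yes records while protecting each record from the analyst.

Fix an efficiently decidable set $H\subset\mathbb G$ of density $\theta\in[1/3,2/3]$, for instance the elements whose encoding precedes the median encoding. Let $\epsilon\in(0,1]$ be rational and put $\beta=\epsilon/2$. The following randomizer is applied to each record independently. Its last line is the blinding step used in two-message oblivious transfer [1, 25].

```
function BlindResponse(h, (a,b))
  v := uniform element of G
  if v ∉ H then, with probability β, v := fresh uniform element of G
  u, t := uniform elements of Z_q
  return (a^u · g^t, b^u · h^t · v)
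```

**Theorem 4.** BlindResponse is $\epsilon$-private for every $h$ and all records. From its outputs on $n$ records, the analyst efficiently computes an unbiased estimate of the fraction of yes records, with standard deviation at most $5/(\epsilon\sqrt n)$.

Assume DDH, and let $M$ be any efficient mechanism on $n=\mathrm{poly}(\lambda)$ records with an efficient reweighting of failure $\delta$. Given $x$ and the output of $M$, even an unbounded analyst distinguishes $n$ random encryptions of $1$ from $n$ random encryptions of $g$ with advantage at most $n\delta+\mathrm{negl}$.

*Proof.* Relative to the uniform distribution, $v$ has density $1+\beta(1-\theta)$ on $H$ and $1-\beta\theta$ off $H$.

The map $(A,B)\mapsto(A,B/A^x)$ is a bijection of $\mathbb G^2$. It sends the output to $(a^ug^t,\ y^uv)$, where $y$ is the plaintext of the record. The first coordinate is uniform and independent of the second. The second has the law of $v$ if $y=1$, and is uniform otherwise.

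So for every record, the output density lies between $1-\beta\theta$ and $1+\beta(1-\theta)$. The ratio of these bounds is $1+\beta/(1-\beta\theta)\le1+2\beta\le e^\epsilon$. This proves privacy.

A decrypted output lies in $H$ with probability $\theta+\beta\theta(1-\theta)$ for a yes record and $\theta$ for a no record. If $\hat p$ is the observed fraction in $H$, then $(\hat p-\theta)/(\beta\theta(1-\theta))$ is unbiased. Since $\theta(1-\theta)\ge2/9$, its standard deviation is at most $9/(4\beta\sqrt n)$.

Under DDH, random encryptions of $1$ and of $g$ are indistinguishable given $h$. Both can be sampled from $h$, and $h$ determines $x$. Theorem 3 gives the last claim. ∎

Thus $O(1/\epsilon^2)$ records suffice to tell all-yes from all-no privately. With an efficient alignment of negligible failure, no polynomial number of records suffices, even at privacy cost $O(\log\lambda)$.

### 5.3 Sampling from a Hidden Line

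Theorems 2–4 use the inverse of an alignment, and Theorem 2 really needs it. PseudoNoise has an efficient coupling: send every run to the uniform branch with the same output. We now rule out couplings as well, on another task.

Let $\mathbb G$ be a group of prime order $q$, encoded as before, with an efficient nondegenerate bilinear pairing on $\mathbb G\times\mathbb G$. We assume that discrete logarithms in $\mathbb G$ are hard. We also make the following knowledge-of-exponent assumption [5, 9], in which the coins are the only auxiliary input.

**Assumption K.** For every polynomial $n$ and efficient randomized $A$, there is an efficient extractor with the following property. Run $A$ on $(g_j,g_j^x)_{j\le n}$ for uniform $x,g_1,\dots,g_n$. Given this input and the coins of $A$, the extractor returns $e\in\mathbb Z_q^n$. The probability that $A$ outputs a pair $(a,a^x)$ while $a\ne\prod_jg_j^{e_j}$ is negligible.

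The task is to take records $(g_j,g_j^x)$, distributed as above, and output a pair $(a,a^x)$ with $a\ne1$. Success can be checked efficiently with the pairing.

**Theorem 5.** Assume that discrete logarithms in $\mathbb G$ are hard and that Assumption K holds. An efficient $1$-private mechanism solves this task with probability at least $3/4-\mathrm{negl}$ from $O(\log q)$ records. Every efficient mechanism on $n=\mathrm{poly}(\lambda)$ records with an efficient coupling of failure $\delta$ succeeds with probability at most $n\delta+\mathrm{negl}$.

*Proof.* **The private mechanism.** Take $2N$ records, where $N=\lceil\log_2q\rceil+1$. A record $(a,b)$ with $a\ne1$ spans the line $\{(a^u,b^u):u\in\mathbb Z_q\}$. The pairing decides whether two records span the same line.

Let $C$ be the largest number of records that span a common line, and put $k=(C-N)_+$. Define $p(0)=0$ and $p(k)=\min\{3/4,\,2^{k-1}/q\}$ for $k\ge1$. With probability $p(k)$, output a uniform point of the majority line. Otherwise output a uniform point of $\mathbb G^2$.

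On adjacent inputs, $k$ differs by at most one. For $k=0$ the output is uniform, and for $k=1$ its density lies in $[1/2,2]$. If $k\ge1$ on both inputs, their majority lines coincide. The weights $p$ and $1-p$ then each change by a factor of at most $5/2<e$. So the mechanism is $1$-private.

On the records of the task, $k=N$ and $p(k)=3/4$, except with negligible probability. This gives the claimed accuracy.

**The lower bound.** Let $M$ succeed with probability $\alpha$. We can resample coins from the noise, so Assumption K gives an extractor that takes $(D,\eta)$ and errs with negligible probability.

Draw $D$ and $\eta$, and extract $e$. If $M$ succeeds and extraction is correct, then $e\ne0$. For an independent uniform index $i$, both events occur together with $e_i\ne0$ with probability at least $\alpha/n-\mathrm{negl}$.

Form $D'$ by replacing record $i$ with a fresh record $(g_0,g_0^x)$. Compute $\eta'=F(\eta)$ and extract $e'$ from $(D',\eta')$. The coupling fails with probability at most $\delta$. The input $D'$ is distributed like $D$, and the law of $\eta'$ given both inputs is at most $\rho\nu$. So the second extraction errs with probability at most $\rho\cdot\mathrm{negl}$.

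The two runs have the same output. Hence, with probability at least $\alpha/n-\delta-\mathrm{negl}$,
$$g_i^{e_i}\prod_{j\ne i}g_j^{e_j}=g_0^{e'_i}\prod_{j\ne i}g_j^{e'_j}\qquad\text{and}\qquad e_i\ne0,$$
where the products range over $j\in[n]\setminus\{i\}$.

A reduction can run this experiment with its discrete-logarithm challenge as $g_i$. It chooses $x$ and the logarithms of $g_0$ and of the other $g_j$ itself. The equation then reveals the logarithm of $g_i$. Therefore $\alpha\le n\delta+\mathrm{negl}$. ∎

The term $n\delta$ in Theorems 4 and 5 is necessary when $n\delta\le1$. A mechanism can publish one random record with probability $n\delta$. The identity map aligns it unless the changed record is the one published.

The private mechanism of Theorem 5 has computable output probabilities, so it has an efficient reweighting. Under the assumptions of Theorems 2 and 5, efficient couplings and efficient reweightings therefore solve incomparable sets of tasks.

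## 6. Related Work

**Alignments and couplings.** LightDP [31] introduced the type system whose method we study. ShadowDP [29] and CheckDP [30] extend and automate it, and Ding et al. [10] give a general soundness statement for alignments. Approximate couplings [2, 3] are closely related. With no bound on computation, approximate liftings characterize privacy [4]. Farzan et al. [12] use couplings to decide privacy for a restricted class of programs. These works do not ask whether an efficient private algorithm can be replaced by one whose alignment is efficiently computable. To our knowledge, Theorems 1–5 are the first results on that question.

**Complexity of verification.** Deciding or approximating the privacy of a given program is hard for loop-free programs [14] and for Boolean programs with loops [6]. Those results concern checking a fixed program. Our lower bounds give the checking away, and all but Theorem 1(c) allow the program to be rewritten.

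**Computable likelihoods.** Comparing every record with one dummy record is the idea behind the simulation of local algorithms by statistical queries, due to Kasiviswanathan et al. [23]. Their simulation is efficient when output probabilities can be computed. Feldman and Talwar [13] combine computable density ratios with pseudorandom generators to compress local randomizers. We use the same dummy-record comparison to prove lower bounds, with weights supplied by the privacy proof.

**Cryptographic separations.** The closest earlier work is by Bun et al. [7]. They separate efficient privacy from efficient replicability using rerandomizable encryption, and they obtain efficient correlated sampling when one-way functions can be inverted. Theorem 4 follows them in using rerandomized ciphertexts. Our lower bounds apply to a different class, which contains the Laplace mechanism and the Sparse Vector method as written, and Theorems 1 and 2 need no public-key assumption.

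The next-bit predictor in Theorem 1 is the universal extrapolation of Impagliazzo and Levin [20]. Ishai et al. [21] use knowledge assumptions to rule out invertible sampling, and Theorem 5 uses them in a similar way. Separations between computational and statistical privacy [8, 15] concern a different gap, since all our mechanisms are statistically private. Privacy wrappers [22, 24] study the cost of enforcing privacy on untrusted black-box code.

## 7. Conclusions and Future Work

An executable alignment does more than bound a likelihood ratio: it provides an efficient score for each candidate record. Without one-way functions, such scores exist on average for every efficient private algorithm, and alignment is complete in the sense of Theorem 1. With them, completeness fails even after rewriting. Under DDH, it fails for counting encrypted records, whatever polynomial amount of data is available.

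Three questions remain open. The first is whether arbitrary one-way functions give a separation that has pure privacy and also survives rewriting. The second is whether Assumption K can be replaced by a standard assumption. The third is whether a separating task can be found with no cryptography in its description.

## Appendix

### A. Proof of Lemma 2

Let $M$ use $m$ coins, and write $\rho=a/b$ with positive integers $a,b$. For $1\le k\le K$, put $N_k=2^Ba^kb^{K-k}$, so that $N_{k+1}=\rho N_k$. The extra noise is a uniform level $k\in[K]$ and a uniform index $i\in\{0,\dots,N_k-1\}$. Thus
$$\nu(r,k,i)=\frac{1}{2^mKN_k}.$$
This is a noise law, and any injection that raises the level by one has ratio exactly $\rho$.

**Slots.** For input $D$ and level $k$, take $2^mN_k$ slots in a row. Give each string $s=(o,r)$, in lexicographic order, the next $2^mN_k\,q_D(s)$ slots. These counts are integers. The slots of all strings with a given output $o$ form an interval, which we call the *block* of $o$.

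Endpoints are efficiently computable from the cumulative distribution function of $q_D$. Binary search finds the owner of any slot.

**Encoding.** Let $E_{D,k}$ send $(r,i)$ to the slot at offset $i$ among those of $(M(D;r),r)$, if there is one. This is a partial injection. Since $\mu_D=2^{-m}$ on its support, the domain has size
$$2^mN_k\sum_s\min\{\mu_D(s),q_D(s)\}=(1-\tau_D)\,2^mN_k.$$
So the domain misses a fraction $\tau_D$ of the pairs $(r,i)$, and the image misses a fraction $\tau_D$ of the slots.

To invert the encoding, find the owner $(o,r)$ of the slot and the offset $i$. Then check that $M(D;r)=o$ and $i<N_k$.

**Shifting.** For $k<K$, let $S_k$ send each slot in the block of $o$ for $(D,k)$ to the slot with the same offset in the block of $o$ for $(D',k+1)$, if there is one. This partial injection is efficient in both directions.

Write $q_D(o)$ for the marginal on outputs. The fraction of slots on which $S_k$ is undefined is
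$$\sum_o\big(q_D(o)-\rho\,q_{D'}(o)\big)_+=\max_E\big(q_D(E)-\rho\,q_{D'}(E)\big)\le\delta+\tau_D+\rho\,\tau_{D'}.$$
The last step uses the privacy of $M$.

**The alignment.** On level $k<K$, let $F$ apply $E_{D',k+1}^{-1}\circ S_k\circ E_{D,k}$ and move to level $k+1$. Leave $F$ undefined on level $K$. Then $F$ is injective, preserves the output, has ratio $\rho$, and is efficient in both directions.

It can fail in four ways:

- the level is $K$, with probability $1/K$;
- encoding is undefined, with probability at most $\tau_D$;
- shifting is undefined, with probability at most $\delta+\tau_D+\rho\tau_{D'}$;
- decoding is undefined, with probability at most $\rho\tau_{D'}$, because it is undefined on $\tau_{D'}2^mN_{k+1}=\rho\tau_{D'}2^mN_k$ slots.

The last two bounds use the injectivity of the preceding maps. Adding the four bounds proves the lemma. ∎

### B. Proof of Lemma 3

**The mechanism.** For $0\le j\le m$, let $Z_j$ consist of the first $j$ bits of $G(s)$, for a uniform seed $s$, followed by $m-j$ uniform bits. Let
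$$p_j(z)=2^m\Pr[Z_j=z]=2^j\Pr_s[G(s)_{\le j}=z_{\le j}].$$
Then $p_0=1$, $p_j\le2p_{j-1}$, and $p_m(G(s))\ge2^{m-\kappa}\ge4$. So for every seed $s$, the first $j$ with $p_j(G(s))>2$ satisfies $p_j(G(s))\le4$. It follows that, for uniform $j\in[m]$,
$$\Pr\big[\,2<p_j(Z_j)\le4\,\big]\ge1/m. \tag{2}$$

On a record $c$, the mechanism $M$ picks a uniform $j\in[m]$. With probability $1/2$ it outputs $(j,c\oplus Z_j)$. Otherwise it outputs $j$ and a uniform string. Let $U$ be the uniform distribution on outputs $o=(j,z)$. Then
$$P_c(o)=U(o)\,\frac{1+p_j(z\oplus c)}2 .$$

Write $p$ for $p_j(z)$ with $(j,z)\sim U$, and define
$$\delta=\tfrac12\,\mathbb E\,(p-4)_+,\qquad \Delta=\tfrac12\,\mathbb E\,(p-1)_+=\mathrm{SD}(P_c,U).$$
Since $P_{c'}\ge U/2$, we have $P_c(o)-5P_{c'}(o)\le U(o)\,(p_j(z\oplus c)-4)/2$. So $M$ is $(\ln5,\delta)$-private.

The difference $(p-1)_+-(p-4)_+$ is nonnegative, and it is at least $p/2$ when $2<p\le4$. By (2),
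$$\Delta-\delta\ \ge\ \tfrac14\,\mathbb E\big[p\,\mathbf 1\{2<p\le4\}\big]\ \ge\ \frac1{4m}. \tag{3}$$

**The reweighting exceeds the uniform distribution.** Let $P'_c$ be the output law of $M'$, and put $R=P'_{0^m}$. Let $w_c$ be the reweighting for $(c,0^m)$, and let $L_c\le P'_c$ be the measure of Definition 4. Write $\delta'$ for the average failure and $\tau$ for the average of $\mathrm{SD}(P'_c,P_c)$.

At every output,
$$L_c\le\min\{P_c,U\}+(L_c-P_c)_++(L_c-U)_+ .$$
Sum over outputs and average over $c$. The left side becomes $1-\delta'$. The first term on the right becomes $1-\Delta$, and the second is at most $\tau$. Therefore
$$\Delta\le\delta'+\tau+\mathbb E_c\sum_o\big(L_c(o)-U(o)\big)_+ . \tag{4}$$

**Small circuits detect the excess.** Fix $o$ with $R(o)>0$. The quotient $L_c(o)/R(o)$ is the mean of $w_c(\eta)$ when $\eta$ is conditioned on $M'(0^m;\eta)=o$. This conditional law does not depend on $c$.

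Put $T=\lceil32m\rho\rceil^2$. Draw $\eta_1,\dots,\eta_T$ independently from the conditional law, and let
$$\tilde L_c(o)=\frac{R(o)}T\sum_{i\le T}w_c(\eta_i).$$
Each term $w_c(\eta_i)$ has variance at most $\rho^2$. So we can fix the samples to make $\mathbb E_c|\tilde L_c(o)-L_c(o)|\le R(o)\rho/\sqrt T$.

Let $A_o=\{c:\tilde L_c(o)>U(o)\}$. If $R(o)=0$, put $\tilde L_c(o)=0$ and $A_o=\emptyset$.

Membership in $A_o$ has a circuit whose size is bounded by a polynomial independent of $o$. The circuit has the samples hardwired, evaluates $w_c$ on each, and compares the sum with a threshold. The sum is a rational of polynomial length, so the threshold can be taken to be one too.

For every $c$ and $o$,
$$(L_c(o)-U(o))_+\le(L_c(o)-U(o))\,\mathbf 1\{c\in A_o\}+2\,|\tilde L_c(o)-L_c(o)|.$$
Sum over $o$ and average over $c$. The last term contributes at most $2\rho/\sqrt T\le1/(16m)$. In the first term, bound $L_c$ by $P'_c$, and then replace $P'_c$ by $P_c$ at a cost of $\tau$. What remains is
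$$\sum_o\mathbb E_c\big[(P_c(o)-U(o))\,\mathbf 1\{c\in A_o\}\big]=\frac\gamma2,$$
where
$$\gamma=\mathbb E_{o=(j,z)\sim U}\Big[\Pr[z\oplus Z_j\in A_o]-\Pr_c[c\in A_o]\Big].$$

**The attack.** Substitute these bounds into (4), and use $\delta'\le\delta+1/(48m)$ and $\tau\le1/(48m)$:
$$\Delta-\delta\le\frac3{48m}+\frac1{16m}+\frac\gamma2=\frac1{8m}+\frac\gamma2 .$$
By (3), $\gamma\ge1/(4m)$. Fix an output $o=(j,z)$ that attains at least this average.

Given a challenge string, the test keeps its first $j$ bits, appends $m-j$ uniform bits, XORs the result with $z$, and checks membership in $A_o$. It distinguishes $G(s)$ from uniform with advantage at least $1/(4m)$. ∎
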